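\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}

\def\PP{\mathbb P}
\def\cC{\mathcal C}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}

\title{Three-person deterministic graphical games\\ without simple Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic graphical game may have no Nash equilibrium in pure or in independently mixed stationary strategies, but it always has one in mixed strategies, that is, in lotteries over pure stationary strategies.
For every $m$ we construct a three-person game with $6m+14$ positions and two cycles such that, in every mixed equilibrium, one player has to mix at least $2^m$ independently mixed strategies (in the a priori evaluation).
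Three players are necessary, and as a function of the number of moves the bound is optimal up to a constant factor in the exponent.
We also prove that it is EXP-hard to tell which of two given terminals is reached with probability at least $0.99$ in all mixed equilibria of a three-person game, given that one of them is.
Both results concern exact equilibria and use payoffs of very different magnitudes, written in binary.
For the Markovian evaluation we show that no finite mixtures form an equilibrium, already in the seven-position game of Boros, Gurvich, Milani\v{c}, Oudalov, and Vi\v{c}i\v{c}.
\end{abstract}

\section{Introduction}

By the theorem of Nash~\cite{Nas51}, every finite game in normal form has a Nash equilibrium (NE) in mixed strategies.
We ask how complicated such an equilibrium has to be in a {\em deterministic graphical multi-person (DGMP) game}.
In these games, which extend the two-person zero-sum model of Washburn~\cite{Was90}, the players move a token along a finite digraph, using stationary strategies.
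The payoffs depend only on the terminal reached, and all infinite plays count as one more outcome.

No randomization is needed if the digraph is acyclic, if there are only two players~\cite{BG03}, or if each player controls a single position~\cite{BGM25}.
The first DGMP game without a pure NE, found by Gurvich and Oudalov~\cite{GO14}, has four players.
Boros, Gurvich, Milani\v{c}, Oudalov, and Vi\v{c}i\v{c}~\cite{BGMOV18} found one with three players and seven positions.
For suitable payoffs it stays NE-free when the players randomize {\em independently} in their positions.
This is so whether a move is drawn once before the play (the {\em a priori evaluation} of~\cite{BGY13}) or at every visit (the {\em Markovian evaluation}); see~\cite{GN24} for a comparison of the two.

Thus, a player may have to correlate his moves in different positions.
In the example of~\cite{BGMOV18} one bit of correlation is enough: for the a priori evaluation, every mixed strategy of that game is a mixture of two independently mixed ones.
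Let us call the least number of components in such a mixture the {\em rank} of a mixed strategy.
The following question arises.

\begin{itemize}
\item[($Q$):] Does every DGMP game have an NE in mixed strategies whose ranks are bounded, or at least polynomial in the size of the digraph?
\end{itemize}

We give a negative answer.
For every $m$ there is a three-person game with $6m+14$ positions in which player~$3$ needs rank exactly $2^m$ (Theorem~\ref{thm:rank}).
In particular, the support of every NE is exponentially large.
One could still hope to compute what happens in an equilibrium without writing the strategies down.
The same construction shows that this is EXP-hard, even when all equilibria agree on the outcome with probability $0.99$ (Theorem~\ref{thm:exp}).
Hence no polynomial-time algorithm can do it, and this conclusion needs no unproved assumption.
Both theorems are about exact equilibria, and the payoffs are rational numbers with polynomially many binary digits.

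\medskip

Let us compare this with earlier work.
In a game given by an explicit tree, equilibria with small supports always exist, even without perfect recall~\cite{KM96}.
EXP-hardness is known for simultaneous-move games whose payoff matrix is computed by a circuit~\cite{FKS95}.
Our games have neither simultaneous moves nor chance, and their digraphs and payoffs are listed explicitly.
For games on digraphs, the closest results that we know are those of Ummels and Wojtczak~\cite{UW11} and of Hansen and S{\o}lvsten~\cite{HS20}.
The latter authors use the example of~\cite{BGMOV18} to prove that the existence of a Markovian NE in independently mixed strategies is $\exists\mathbb R$-complete for $13$ players; this class lies within PSPACE.
Like these authors, we control the probabilities of one player through the possible deviations of the others.
However, their reductions can discard unwanted equilibria, by payoff demands or by an NE-free subgame.
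In mixed strategies every subgame has an NE, and so we have to control all equilibria at once.

\medskip

Section~\ref{sec:def} contains the definitions.
Section~\ref{sec:example} presents the construction and describes its equilibria.
The two lower bounds are derived in Sections~\ref{sec:rank} and~\ref{sec:exp}, and the former also treats the Markovian evaluation.
Section~\ref{sec:open} lists some questions.
The longer proofs are in the appendices.

\section{Basic definitions}\label{sec:def}

A DGMP game consists of a finite digraph, an initial vertex, an assignment of the vertices of positive out-degree to the players, and payoffs.
Vertices are called {\em positions}, arcs are called {\em moves}, and positions without moves are {\em terminals}.
The {\em outcomes} are the terminals and one further symbol $c$.
Player $i$ receives $u_i(a)$ if the outcome is $a$.

A {\em pure (stationary) strategy} $s_i$ selects a successor $s_i(x)$ for each position $x$ of player $i$.
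A profile of pure strategies determines a walk from the initial position, the {\em play}.
Its outcome is its last position if it is finite, and $c$ otherwise.
A {\em mixed strategy} is a probability distribution on the pure strategies of a player, and different players draw their pure strategies independently.
A profile of mixed strategies is an {\em NE} if nobody can raise his expected payoff by switching to another mixed strategy.
Equivalently, every pure strategy in the supports is a best response.
Unless we say otherwise, NE has this meaning; as in~\cite{BGMOV18}, history-dependent strategies are not considered.

An {\em independently mixed strategy} gives a distribution on the moves from each position of the player.
Under the a priori evaluation it is the same thing as the product of these distributions, which is a mixed strategy.
The {\em rank} of a mixed strategy is the least $R$ such that it is a convex combination of $R$ product distributions.
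The rank never exceeds the size of the support.
The NEs in independently mixed strategies for the a priori evaluation are exactly the NEs in which all ranks are $1$.

The game of~\cite{BGMOV18}, which we denote by $\Gamma_0$, has the moves
\[
o\to v,z;\qquad v\to a_1,w;\qquad w\to a_2,z;\qquad z\to a_3,w.
\]
Player $1$ controls the initial position $o$, player $2$ controls $v$ and $w$, and player $3$ controls $z$.

\section{Main example}\label{sec:example}

\noindent{\bf Clause systems.}
Fix integers $r,m\ge1$ and consider $2rm$ {\em gates} $h_{ij\tau}$, where $1\le i\le r$, $1\le j\le m$, and $\tau\in\{0,1\}$.
We call $i$ the {\em track} and $j$ the {\em level} of the gate, and we call each set $\{h_{ij0},h_{ij1}\}$ a {\em pair}.
A {\em route} consists of $m$ gates of one track, one from each level.
A {\em clause system} $\cC$ is a family of non-empty sets of gates, called {\em clauses}, that includes all pairs.
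A set of gates is {\em admissible} if it meets every clause.
The {\em load} of $\cC$ is
\[
\ell(\cC)=\min_\mu\ \max_\rho\ \mu\{O : \rho\subseteq O\},
\]
where $\mu$ ranges over the distributions on admissible sets $O$, and $\rho$ ranges over the routes.
An admissible set contains one of the $2^m$ routes of each track, so $\ell(\cC)\ge2^{-m}$.

\medskip
\noindent{\bf The game.}
Let $\kappa=|\cC|$.
Choose rationals $\varepsilon,\theta$ and an integer $L$ with
\begin{equation}\label{eq:par}
0<\varepsilon\le\theta\le1,\qquad \varepsilon\le 1/10,\qquad L\ge 100\cdot2^m\kappa/\varepsilon,
\end{equation}
and put $K=L^{m+1}$ and $M=K^5$.
The game $\Gamma=\Gamma(\cC,\theta,L)$ is defined in Figure~\ref{fig:game}.
Its only cycles are $w'\to z'\to w'$ and $w\to z\to w$.

\begin{figure}[ht]
\centering
\begin{tabular}{c|l|l}
player & position & successors\\ \hline
$1$ & $o'$ (initial) & $v'$, $z'$\\
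    & $o$ & $v$, $z$\\
    & $p$ & $d$, every $q_C$, every $x_{ij}$\\ \hline
$2$ & $v'$ & $p$, $w'$\\
    & $w'$ & $b$, $z'$\\
    & $v$ & $a_1$, every gate of level $1$\\
    & $x_{ij}$, $j<m$ & $e_j$, $h_{i,j+1,0}$, $h_{i,j+1,1}$\\
    & $x_{im}$ & $e_m$, $w$\\
    & $w$ & $a_2$, $z$\\ \hline
$3$ & $z'$ & $o$, $w'$\\
    & $z$ & $a_3$, $w$\\
    & $h_{ij\tau}$ & $x_{ij}$, $f_j$\\
    & $q_C$, $C\in\cC$ & every gate of $C$
\end{tabular}

\bigskip
\begin{tabular}{c|cccccccc}
 & $a_1$ & $a_2$ & $a_3$ & $b$ & $d$ & $e_j$ & $f_j$ & $c$\\ \hline
$u_1$ & $1$ & $K$ & $0$ & $K$ & $4$ & $3$ & $L^j$ & $K$\\
$u_2$ & $1$ & $0$ & $1/\theta$ & $-1$ & $0$ & $2^{-j}$ & $0$ & $-2$\\
$u_3$ & $0$ & $-2$ & $-1$ & $-3$ & $0$ & $M$ & $0$ & $M$
\end{tabular}
\caption{The moves and payoffs of $\Gamma$. Here $1\le i\le r$ and $1\le j\le m$.}\label{fig:game}
\end{figure}

A pure strategy $s_3$ {\em opens} the gate $h_{ij\tau}$ if it moves from there to $x_{ij}$, and {\em closes} it otherwise.
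It is {\em forward} if $s_3(z')=o$ and $s_3(z)=a_3$.
A route is {\em clear} if $s_3$ is forward and opens all gates of the route.

The game contains two copies of $\Gamma_0$.
In the unprimed copy the move $v\to w$ is replaced by the tracks.
Player $2$ prefers a route to $a_1$ roughly when the route is clear with probability above $\theta$, and player $3$ would like to stop him by closing gates.
Player $3$ cannot afford to close a whole clause, because player $1$ can inspect it from $p$.
The primed copy does the work of a chance move: it ensures that both $p$ and $o$ are visited in every NE.

\begin{proposition}\label{prop:main}
The following statements hold for every NE of $\Gamma$.
\begin{enumerate}[(i)]
\item The strategy $s_3$ is forward with probability at least $1-5/K$. For each clause, the probability that all its gates are closed is at most $6/L$.
\item If $\ell(\cC)\le\theta-\varepsilon$, then the outcome is $a_1$ with probability at least $1-2\varepsilon$, and each route is clear with probability less than $\theta+\varepsilon$.
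\item If $\ell(\cC)\ge\theta+2\varepsilon$, then the outcome is $a_3$ with probability at least $1-2\varepsilon$.
\end{enumerate}
\end{proposition}

We prove Proposition~\ref{prop:main} in Appendix~A.

\section{NE-freeness in mixtures of independently mixed strategies}\label{sec:rank}

\begin{theorem}\label{thm:rank}
For every $m\ge1$ there is a three-person DGMP game with $6m+14$ positions, $11m+17$ moves, two cycles (both of length $2$), and payoffs of $O(m^2)$ bits, in every NE of which the strategy of player $3$ has rank at least $2^m$.
The game has an NE in which this rank equals $2^m$ and the other two ranks are at most $2$.
\end{theorem}

\begin{proof}
Let $r=1$ and let $\cC$ consist of the $m$ pairs only.
A uniformly random route is an admissible set, so $\ell(\cC)=2^{-m}$.
Take $\varepsilon=4^{-m}/10$, $\theta=2^{-m}+\varepsilon$, and $L=2^{14m}$.
Then~\eqref{eq:par} holds, and parts (i) and (ii) of Proposition~\ref{prop:main} apply.
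The counts can be read off Figure~\ref{fig:game}.

Suppose that in an NE player $3$ uses $\sum_{k=1}^R\omega_kP_k$, where the $P_k$ are product distributions.
Let $g_{kj}$ be the probability under $P_k$ that both gates of level $j$ are closed.
By independence, one of these two gates is closed with probability at most $\sqrt{g_{kj}}$.
Choosing such a gate on every level gives a route $\rho_k$.
By (i) and concavity, $\sum_k\omega_k\sqrt{g_{kj}}\le\sqrt{6/L}$ for every $j$.
Therefore
\[
\sum_{k=1}^R\omega_kP_k(\rho_k\text{ is clear})\ \ge\ 1-\frac5K-m\sqrt{\frac6L}\ \ge\ 1-\frac{2^{-m}}{10}.
\]
By (ii), each term of the sum is less than $2^{-m}+4^{-m}/5$.
If $R\le2^m-1$, the sum is less than $1-\frac45\,2^{-m}$, a contradiction.

For the second statement put
\[
\delta'=\frac3{K-1},\qquad \alpha=\frac{\delta'}{1-2\delta'},\qquad \beta=\frac{3(1-\alpha)}{M+3(1-\alpha)}.
\]
Player $1$ chooses $o'\to v'$ with probability $\alpha$, and always $p\to d$ and $o\to v$.
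Player $2$ chooses $v'\to w'\to z'$ with probability $\beta$, and $v'\to p$, $w'\to b$ otherwise; in his other positions he moves to a terminal.
Player $3$ opens exactly the gates of a uniformly random route, moves from each $q_C$ to the open gate of $C$, and chooses $z\to a_3$.
Independently, he chooses $z'\to w'$ with probability $\delta'$.
The ranks are at most $1$, $2$, and $2^m$.

The other moves of player $1$ at $p$ and $o$ yield $3<4$ and $0<1$, respectively.
Both his moves at $o'$ yield $4$, since $K\delta'+1-\delta'=4$.
Entering the track from $v$ gives player $2$ at most $\max\{1/2,2^{-m}/\theta\}<1$.
The two strategies that he uses yield $1-3\delta'$ and $(1-\alpha)(1-2\delta')$, which are equal, and the other two combinations of moves at $v',w'$ yield less.
The only position of player $3$ that is reached is $z'$, where his moves yield $0$ and $\beta M-3(1-\alpha)(1-\beta)=0$.
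So this profile is an NE.
\end{proof}

\begin{remark}
In a game with $N$ moves a player has at most $2^N$ pure strategies.
Thus, the largest rank that a game with $N$ moves can require is $2^{\Theta(N)}$ for three or more players, whereas it is $1$ for two players~\cite{BG03}.
\end{remark}

\begin{remark}
The ties in Figure~\ref{fig:game} are not essential for the lower bound.
The profiles in which player $3$ has rank below $2^m$ form a compact set.
Since this set contains no NE, it contains none after a sufficiently small perturbation of the payoffs.
\end{remark}

For the Markovian evaluation, the analogue of a strategy of rank $R$ is a lottery over $R$ independently mixed strategies, where the selected strategy draws a fresh move at every visit.
The theorem of Nash does not cover this case, and indeed no finite $R$ is enough.
We use the numerical payoffs given in~\cite{BGMOV18}.

\begin{proposition}\label{prop:markov}
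In $\Gamma_0$, let the payoffs for $(a_1,a_2,a_3,c)$ be $u_1=(1,4,0,3)$, $u_2=(5,1,8,0)$, and $u_3=(4,0,1,3)$.
For the Markovian evaluation, there is no NE in finite mixtures of independently mixed strategies.
\end{proposition}

The short proof is in Appendix~C.

\section{Predicting the outcome of an equilibrium}\label{sec:exp}

Recall that EXP is the class of languages decidable in deterministic time $2^{\mathrm{poly}(n)}$.
In Appendix~B we prove that the load is hard to compute, even with a gap that is only exponentially small.

\begin{proposition}\label{prop:load}
For every $\Lambda\in\mathrm{EXP}$ there is a polynomial-time algorithm that turns a word $x$ into a clause system $\cC$, with $r\ge5$ tracks and $m\ge2$ levels, such that
\[
\ell(\cC)=2^{-m}\ \text{ if }x\in\Lambda,\qquad
\ell(\cC)\ge2^{-m}+\frac{2^{-3m}}{8(r+2)}\ \text{ if }x\notin\Lambda.
\]
\end{proposition}

\begin{theorem}\label{thm:exp}
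For every $\Lambda\in\mathrm{EXP}$ there is a polynomial-time algorithm that turns a word $x$ into a three-person DGMP game, with two cycles and with rational payoffs written in binary, that has the following property.
If $x\in\Lambda$, then every NE results in $a_1$ with probability at least $0.99$.
If $x\notin\Lambda$, then every NE results in $a_3$ with probability at least $0.99$.
\end{theorem}

\begin{proof}
Take $\cC$ from Proposition~\ref{prop:load}, and put $\varepsilon=2^{-3m}/(24(r+2))$, $\theta=2^{-m}+\varepsilon$, and $L=100\cdot2^m\kappa/\varepsilon$.
All payoffs of $\Gamma(\cC,\theta,L)$ have $O(m\log L)$ bits, so the game can be built in polynomial time.
We have $\ell(\cC)=\theta-\varepsilon$ in the first case and $\ell(\cC)\ge\theta+2\varepsilon$ in the second.
Since $2\varepsilon<0.01$, Proposition~\ref{prop:main} gives the result.
\end{proof}

By the time hierarchy theorem, $\mathrm P\ne\mathrm{EXP}$.
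Hence no polynomial-time algorithm can estimate, within $0.4$, the outcome probabilities of some NE of a given three-person DGMP game, even if the algorithm is free to choose the NE.

\section{Open ends}\label{sec:open}

Our games have two cycles and a growing number of terminals, and $c$ is a best outcome for two of the players.
We do not know whether exponential rank can be forced with a single cycle, with a bounded number of terminals, or when everybody ranks $c$ last.
We also do not know whether the prediction problem of Theorem~\ref{thm:exp} can be solved in exponential time.

The restriction to exact equilibria in Theorem~\ref{thm:rank} cannot simply be dropped.
Scale the payoffs to $[0,1]$ and tolerate deviations that gain at most $\eta$.
Then the sampling argument of~\cite{LMM03} gives an approximate equilibrium whose supports are polynomial in $1/\eta$ and the number of moves.
It would be interesting to know how fast the necessary rank can grow with $1/\eta$.

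\appendix

\section*{Appendix~A: Proof of Proposition~\ref{prop:main}}

Fix an NE of $\Gamma$, let $s_1,s_2,s_3$ be the random pure strategies, and let $U$ be the expected payoff of player~$1$.
We ignore plays of probability zero.
Two facts are used throughout.
First, no modification of a strategy in the support has positive expected gain.
Second, the expected payoff of player $1$ remains $U$ after conditioning on any event that has positive probability and depends only on $s_1$.
Note also that $u_1\ge0$, and that~\eqref{eq:par} gives $1/\theta\le1/\varepsilon\le L/200$ and $K\ge L^2$.

We put
\begin{align*}
\alpha&=\PP(s_1(o')=v'), & \xi&=\PP(s_1(o')=z',\ s_1(o)=v), & \zeta&=\PP(s_1(o')=z',\ s_1(o)=z),\\
\beta&=\PP(s_2(w')=z'), & \gamma&=\PP(s_2(w)=z),\\
\delta'&=\PP(s_3(z')=w'), & \delta&=\PP(s_3(z')=o,\ s_3(z)=w), & \Delta&=\delta'+\delta.
\end{align*}
Thus $\alpha+\xi+\zeta=1$, and we speak of the $\alpha$-, $\xi$-, and $\zeta$-strategies of player $1$.
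The strategy $s_3$ is forward with probability $1-\Delta$.
A $\zeta$-strategy yields $0$ against a forward $s_3$ and $K$ against any other, so
\begin{equation}\label{eq:U}
U\ge K\Delta,\quad\text{with equality if }\zeta>0.
\end{equation}

Let $X$ consist of $v$ and all $x_{ij}$.
Given $s_2$ and $x\in X$, follow $s_2$ from $x$ as if all gates were open.
We say that $s_2$ {\em quits} at $x$ if $s_2(x)$ is a terminal.
If the walk reaches $w$, we say that $s_2$ {\em runs} from $x$ when $s_2(w)=z$, and that it {\em stalls} from $x$ when $s_2(w)=a_2$.
In the remaining case the walk ends in a later terminal $e_j$.

\begin{observation}\label{obs:run}
Let $s_2$ be in the support, and let $x\in X$ be visited with positive probability when player $2$ uses $s_2$.
Then $s_2$ quits at $x$ or runs from $x$.
\end{observation}

\begin{proof}
Otherwise every play through $x$ ends in $a_2$, in some $f_j$, or in a later $e_j$.
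Player $2$ strictly prefers the terminal successor of $x$ to all of these.
\end{proof}

\begin{observation}\label{obs:back}
If $\beta=0$ and $\alpha<1$, then $\delta'=0$.
If $\gamma=0$ and $\zeta>0$, then $\delta=0$.
\end{observation}

\begin{proof}
In the first case $z'$ is visited with positive probability, and $z'\to w'$ leads to $b$, the unique worst outcome of player $3$.
In the second case $z$ is visited with positive probability whenever $s_3(z')=o$, and $z\to w$ leads to $a_2$, which he likes less than $a_3$.
\end{proof}

Let $s^\circ$ be the strategy of player $2$ that chooses $v'\to p$ and moves to a terminal everywhere else.
Consider the following events:
\begin{itemize}
\item[$B$:] the play contains a move of player $2$ that disagrees with $s^\circ$;
\item[$E$:] the outcome is $a_3$, and $s_2(w)=z$;
\item[$E'$:] the play contains the move $z'\to o$, and $s_2(w')=z'$.
\end{itemize}

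\begin{claim}\label{cl:rare}
$\PP(E)\le1/M$ and $\PP(B\cup E')\le K^{-4}$.
\end{claim}

\begin{proof}
We use four deviations.

Let player $3$ switch to $z\to w$.
Only the plays ending in $a_3$ change.
He gains $M+1$ on $E$ and loses $1$ on the others, so $\PP(E)\le1/M$.

Let $B_1\subseteq B$ be the event that the play disagrees with $s^\circ$ at a position of $X\cup\{w\}$, and let player $2$ adopt $s^\circ$ in these positions.
Only the plays in $B_1$ change.
Those ending in $a_3$ belong to $E$, and he loses at most $1/\theta$ on them.
On the others he gains at least $2^{-m}$.
Hence
\[
\PP(B_1)\le(1+2^m/\theta)/M\le y,\qquad\text{where }y=2^{m+1}/(\theta M).
\]

Let player $3$ switch to $z'\to w'$.
Only the plays containing $z'\to o$ change, and outside $B_1$ these end in $a_1$, $a_2$, or $a_3$.
He gains at least $M$ on $E'\setminus B_1$, loses at most $M+3$ on $B_1$, and loses at most $3$ elsewhere.
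Hence $M\,\PP(E'\setminus B_1)\le3+My$, and so $\PP(B_1\cup E')\le3y$.

Finally, let player $2$ switch to $s^\circ$.
A play in $B\setminus(B_1\cup E')$ either is $o'\to v'\to w'\to b$ or ends in the cycle on $w',z'$.
In both cases he gains at least $1$.
On $B_1\cup E'$ he loses at most $2/\theta$, and the remaining plays do not change.
Therefore
\[
\PP(B\cup E')\le3y+\frac{6y}\theta\le\frac{18\cdot2^m}{\theta^2M}\le\frac{L^2}M\le K^{-4}.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:alpha}
$\alpha\ge K^{-2}$.
\end{claim}

\begin{proof}
Suppose that $\alpha<K^{-2}$.

Assume first that $\delta'\ge1/K$.
In a strategy with $s_2(w')=z'$, change this move to $w'\to b$.
Player $2$ gains $1$ on the plays that begin with $o'\to z'\to w'$, which have probability $(1-\alpha)\delta'\ge1/(2K)$.
His total loss on the other plays is at most $2\alpha/\theta<1/(2K)$.
Thus $\beta=0$, contrary to Observation~\ref{obs:back}.

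So $\delta'<1/K$.
From $(1-\alpha)(1-\delta')\beta\le\PP(E')$ we get $\beta\le2K^{-4}$.
The moves $o'\to v'$ and $p\to d$ give player $1$ at least $4$ whenever $s_2(w')=b$, and hence $U>3$.
Outside $B$, a $\xi$-strategy results in $b$ if $s_3(z')=w'$, and in $a_1$ otherwise.
If $\xi\ge K^{-2}$, conditioning on the $\xi$-strategies gives $U\le K\delta'+1+K\,\PP(B)/\xi<3$.
Therefore $\xi<K^{-2}$ and $\zeta>1/2$, and~\eqref{eq:U} gives $\delta>2/K$.

Now, in a strategy with $s_2(w)=z$, change this move to $w\to a_2$.
Against the $\zeta$-strategies player $2$ gains $2\zeta\delta>2/K$ in total.
Against the others he loses at most $(\alpha+\xi)/\theta<2/K$.
Thus $\gamma=0$, again contrary to Observation~\ref{obs:back}.
\end{proof}

Let $S$ be the event $s_2(v')=p$, and let $\pi$ be the distribution of $s_2$ conditioned on $S$.
Since $\alpha(1-\PP(S))\le\PP(B)$, we have $\PP(S)\ge1-K^{-2}$.
The play visits $p$ exactly when $s_1$ is an $\alpha$-strategy and $S$ holds.
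So, given $s_1$, $s_3$, and a visit to $p$, the strategy $s_2$ has distribution $\pi$.

\begin{claim}\label{cl:five}
Part (i) of Proposition~\ref{prop:main} holds, and $\pi(s_2\text{ stalls from }x_{ij})\le1/L$ for all $i,j$.
\end{claim}

\begin{proof}
Denote the last probability by $\sigma_{ij}$.
If $s_2$ stalls from $x_{ij}$, then a play through $x_{ij}$ ends in $a_2$ or in some $f_{j'}$ with $j'>j$.
Player $1$ can choose $o'\to v'$ and $p\to x_{ij}$, so
\begin{equation}\label{eq:stall}
U\ge\PP(S)\,\sigma_{ij}\,L^{j+1}.
\end{equation}
Let $k$ be the largest $j$ such that $\sigma_{ij}>1/2$ for some $i$, and let $k=0$ if there is none.
Let $F$ be the event that the play ends with moves $p\to q_C\to h_{ij\tau}\to f_j$, where $j>k$.

Let player $3$ open all gates of level above $k$ and switch to $z\to w$.
Only plays ending in $a_3$ or in some $f_j$ change, and he loses at most $2$ on each.
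A play in $F$ now continues to $x_{ij}$ and gives him $M$, unless $s_2$ stalls from there.
His expected gain conditioned on $F$ is therefore at least $M/2-1$.
It follows that $\PP(F)\le2/(M/2-1)\le K^{-4}$.

Outside $B\cup F$, an $\alpha$-strategy results in $d$, in some $e_j$, or in some $f_j$ with $j\le k$.
Conditioning on the $\alpha$-strategies and using Claim~\ref{cl:alpha}, we obtain
\[
U\le\max\{4,L^k\}+2K^{-3}/\alpha\le\max\{4,L^k\}+1.
\]
If $k\ge1$, then~\eqref{eq:stall} gives $U\ge L^{k+1}/4$, a contradiction.
Hence $k=0$ and $U\le5$.

Now~\eqref{eq:U} gives $\Delta\le5/K$, and~\eqref{eq:stall} gives $\sigma_{ij}\le1/L$.
If all gates of a clause $C$ are closed with probability $g$, then the moves $o'\to v'$ and $p\to q_C$ give player $1$ at least $\PP(S)gL$.
So $g\le6/L$.
\end{proof}

\begin{claim}\label{cl:xi}
We have $\alpha\le33/K$.
If some route is clear with probability at least $\theta+\varepsilon$, then $\xi\le\varepsilon$.
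\end{claim}

\begin{proof}
The equilibrium payoff of player $2$ exceeds his payoff from $s^\circ$ by at most $2\PP(B)/\theta\le1/K$.
Hence no strategy is better than $s^\circ$ by more than $1/K$.
Note also that $s^\circ$ yields at most $1$, unless $s_1$ is a $\zeta$-strategy and $s_3$ is forward.
Outside that event, any strategy loses at most $3$ compared with $s^\circ$.

Let $s^+$ differ from $s^\circ$ only in the moves $v'\to w'\to z'$.
Against a forward $s_3$, it gains at least $1/2$ over $s^\circ$ if $s_1$ is an $\alpha$-strategy, and gives the same play otherwise.
Thus $\alpha(1-\Delta)/2\le3\Delta+1/K\le16/K$, and $\alpha\le33/K$.

Let $\rho$ be clear with probability at least $\theta+\varepsilon$.
Let $s^\rho$ agree with $s^\circ$ at $v',w'$ and run from $v$ along $\rho$.
On the event that $s_1$ is a $\xi$-strategy and $s_3$ is forward, the total gain of $s^\rho$ over $s^\circ$ is at least $\xi((\theta+\varepsilon)/\theta-1)\ge\xi\varepsilon$.
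If $s_1$ is a $\zeta$-strategy and $s_3$ is forward, the two plays coincide.
The remaining event has probability at most $\alpha+\Delta\le38/K$.
Hence $\xi\varepsilon\le115/K\le\varepsilon^2$.
\end{proof}

\begin{claim}\label{cl:zeta}
If $\zeta\ge\varepsilon$, then $\ell(\cC)>\theta-\varepsilon$.
\end{claim}

\begin{proof}
From $\zeta(1-\Delta)\gamma\le\PP(E)\le1/M$ we obtain
\begin{equation}\label{eq:gamma}
\pi(s_2(w)=z)\le2\gamma\le K^{-4}.
\end{equation}
Let $\lambda_C$ be the probability of a visit to $q_C$.
For a route $\rho$, let $t_\rho$ be the probability that $s_1,s_2$ lead the play to $v$ against a forward strategy and that $s_2$ runs from $v$ along $\rho$.
These numbers depend only on the strategies of players $1$ and $2$.
Put $\lambda=\sum_C\lambda_C$ and $t=\sum_\rho t_\rho$.
Call $\rho$, and also its track, {\em tested} if $t_\rho>0$.
Call $x_{ij}$ {\em inspected} if with positive probability the play contains moves $q_C\to h_{ij\tau}\to x_{ij}$ for some $C$ and $\tau$.

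\smallskip
\noindent{\bf Step 1: $\lambda\le3\kappa t/M$.}
Suppose that $x_{ij}$ is inspected, or is entered directly from $p$ with positive probability.
Then it is visited with positive probability against every $s_2$ with $s_2(v')=p$.
By Observation~\ref{obs:run} and~\eqref{eq:gamma},
\begin{equation}\label{eq:quit}
\pi(s_2\text{ quits at }x_{ij})\ge1-K^{-4}.
\end{equation}
Entering $x_{ij}$ in either of these two ways is thus worth at most $3+K^{-3}<u_1(d)$ to player $1$.
Consequently, the play never contains a move $p\to x_{ij}$.
Moreover, if $\lambda_C>0$, then some $s_3$ in the support moves from $q_C$ to a closed gate.

Fix such $C$ and $s_3$, and open all gates in $s_3$.
Only the plays that meet a closed gate change.
If that gate is entered from a position $q_{C'}$, the new outcome is some $e_j$, unless $s_2$ stalls or $s_2(w)=z$.
By Claim~\ref{cl:five} and~\eqref{eq:gamma}, the conditional expected gain is at least $M-2(M+2)/L\ge M/2$.
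If the gate is entered from a position of player $2$, then $s_2$ runs from there, by Observation~\ref{obs:run}.
Such plays have probability at most $t+\lambda$, and player $3$ loses at most $1$ on them.
Hence $\lambda_CM/2\le t+\lambda$.
Summing over $C$ and using $M\ge6\kappa$ proves the step.

\smallskip
\noindent{\bf Step 2: $t>0$.}
A $\xi$-strategy yields at least $1$ when $s_3(z')=o$ and $s_2(w)=a_2$.
By~\eqref{eq:U}, we get $K\Delta=U\ge K\delta'+(1-\delta')(1-\gamma)$, so $\delta>0$.
If $t=0$, then $\lambda=0$, and by Observation~\ref{obs:run} the play never enters a track.
Then $w$ is entered only from $z$, and this happens with probability at least $\zeta\delta>0$ against every $s_2$.
The move $w\to z$ then gives $c$ instead of $a_2$, so $\gamma=0$.
This contradicts Observation~\ref{obs:back}.

\smallskip
\noindent{\bf Step 3: tested routes are often clear.}
Let $\rho$ be tested, and take a strategy $s_2$ in the support that contributes to $t_\rho$.
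Changing $s_2(v)$ to $a_1$ is not profitable, so
\[
\PP(\rho\text{ is clear})\ge\theta(1-\delta')\ge\theta(1-\Delta).
\]
By averaging, the support contains a forward strategy $s_3^*$ whose clear routes satisfy $\sum_{\rho\text{ clear}}t_\rho\ge\theta t$.

\smallskip
\noindent{\bf Step 4: on a tested track, every $x_{ij}$ is inspected.}
Suppose that $x_{ij}$ is not inspected and that $\rho$ is a tested route of track $i$.
By Step~3, $\rho$ is clear for some $s_3$ in the support.
Close both $h_{ij0}$ and $h_{ij1}$ in this strategy.
A play that changes enters one of these gates from a position of player $2$, and he runs from there.
So it ended in $a_3$ or in some $f_{j'}$, and it now ends in $f_j$.
Player $3$ loses nothing and gains at least $t_\rho>0$, a contradiction.

\smallskip
\noindent{\bf Step 5: comparison with an optimal distribution.}
Draw an admissible set $O$ from a distribution that attains $\ell(\cC)$.
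Let player $3$ play forward, open exactly the gates of $O$ and all gates of the untested tracks, and move from each $q_C$ to a gate of $O$.
We compare this with $s_3^*$.

The plays that visit no gate are the same.
On those that enter a track from $v$, player $2$ runs.
Their total contribution to the payoff of player $3$ is at most $-\theta t$ under $s_3^*$, and at least $-\ell(\cC)t$ under the new strategy.
A play through $q_C$ now reaches some $x_{ij}$.
It then yields the maximal payoff $M$ with conditional probability at least $1-2/L$.
For a tested track this follows from Step~4 and~\eqref{eq:quit}.
For an untested one it follows from Claim~\ref{cl:five} and~\eqref{eq:gamma}, because all gates of the track are open.
Since $s_3^*$ is a best response, Step~1 gives
\[
(\theta-\ell(\cC))\,t\ \le\ \frac{2(M+2)\lambda}L\ \le\ \frac{9\kappa t}L\ <\ \varepsilon t.
\]
As $t>0$, the claim follows.
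\end{proof}

It remains to prove (ii) and (iii).
If $\ell(\cC)\le\theta-\varepsilon$, then $\zeta<\varepsilon$ by Claim~\ref{cl:zeta}.
So $\xi>1-\varepsilon-33/K>\varepsilon$, and by Claim~\ref{cl:xi} each route is clear with probability less than $\theta+\varepsilon$.
The outcome is $a_1$ with probability at least $\xi-\Delta-\PP(B)\ge1-2\varepsilon$.

Now let $\ell(\cC)\ge\theta+2\varepsilon$.
By (i), with probability at least $1-5/K-6\kappa/L\ge1-\varepsilon$ the strategy $s_3$ is forward and opens an admissible set.
Conditioning on this event, we find a route that is clear with probability at least $(1-\varepsilon)\ell(\cC)\ge\theta+\varepsilon$.
By Claim~\ref{cl:xi}, $\xi\le\varepsilon$.
The outcome is $a_3$ with probability at least $\zeta-\Delta\ge1-\varepsilon-38/K\ge1-2\varepsilon$.
\qed

\section*{Appendix~B: Proof of Proposition~\ref{prop:load}}

We use the following theorem of Goldwasser, Kalai, and Rothblum~\cite{GKR15}:
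{\em every language in $\mathrm P$ has a public-coin interactive proof, with perfect completeness and soundness error at most $1/2$, whose verifier runs in polynomial time and logarithmic space.}
Here the verifier reads the coins and the messages of the prover once, as they arrive.

Apply this theorem to an exponentially padded version of $\Lambda$, and add a step counter to the verifier.
For an input $x$, its configurations are then encoded by {\em states} $s\in\{0,1\}^k$, where $k\ge1$ is polynomial in $|x|$.
Put $T=2^k$.
Each state has a time $\mathrm{time}(s)\in\{0,\ldots,T\}$ and is an {\em accepting}, {\em rejecting}, {\em prover}, or {\em coin} state.
Strings that encode no configuration count as rejecting.
A prover or coin state has two successors $\mathrm{next}(s,0)$ and $\mathrm{next}(s,1)$, possibly equal, whose time is larger by one.
The initial state $s_0$ has time $0$.
All these data are computable from $x$ and $s$ in polynomial time.

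Let $\mathrm{val}(s)$ be $1$ at accepting states and $0$ at rejecting ones.
At prover states let it be the maximum over the two successors, and at coin states the average.
Since the coins are public, $\mathrm{val}(s_0)$ is the largest acceptance probability that a prover can achieve.
So it is $1$ if $x\in\Lambda$ and at most $1/2$ otherwise.
For accepting $s$ we additionally put $\mathrm{next}(s,\tau)=s_0$.

\medskip
\noindent{\bf Valid tuples.}
Let $m=k+1$ and $N=2^m=2T$.
A {\em step} is a string $y=(s,\tau)\in\{0,1\}^m$ in which $s$ is not rejecting.
Put $y^-=(s,0)$ and $y^+=(\mathrm{next}(s,\tau),0)$.
Put $\bar y=(s,1-\tau)$ if $s$ is a coin state, and $\bar y=y$ otherwise.
A tuple $(Y_0,\ldots,Y_4)$ of strings from $\{0,1\}^m$ is {\em valid} if
\begin{itemize}
\item either $Y_0=0^m$ and $(Y_1,Y_2,Y_3,Y_4)=(y^-,y^+,y,\bar y)$ for some step $y$,
\item or $Y_0\ne0^m$, $Y_1=Y_2$, and $Y_3=Y_4$.
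\end{itemize}

\begin{claim}\label{cl:yes}
If $x\in\Lambda$, then some distribution on valid tuples has five uniform marginals.
\end{claim}

\begin{proof}
Start at $s_0$, choose $\tau$ uniformly at coin states, and choose a successor of value $1$ at the other states.
This Markov chain stays among the states of value $1$.
Take a stationary distribution on these states, and let $y$ be the corresponding random step.
Then $y^-$ and $y^+$ have a common distribution $P$, and $y$ and $\bar y$ have a common distribution $P'$.
With probability $1/N$, output $(0^m,y^-,y^+,y,\bar y)$.
Otherwise choose $Y_0\ne0^m$ uniformly, give $Y_1=Y_2$ the value $Y$ with probability $(1-P(Y))/(N-1)$, and choose $Y_3=Y_4$ in the same way using $P'$.
\end{proof}

\begin{claim}\label{cl:no}
Let $x\notin\Lambda$.
If all five marginals of a non-negative measure on valid tuples are within $\ell_1$-distance $g$ of the uniform distribution, then $g\ge1/(8N^2)$.
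\end{claim}

\begin{proof}
Put $\varphi(s)=\mathrm{val}(s)+(T-\mathrm{time}(s))/(4T)\in[0,5/4]$.
For a step $y=(s,\tau)$, put $D(y)=\varphi(s)-\varphi(\mathrm{next}(s,\tau))$.
Then $|D|\le5/4$ and
\[
D(y)+D(\bar y)\ge1/(2T)=1/N.
\]
For prover and coin states this follows from the definition of $\mathrm{val}$.
For accepting states it follows from $\varphi(s)\ge1$ and $\varphi(s_0)\le3/4$.

Let $\nu$ be the restriction of the measure to $Y_0=0^m$.
Its mass is at least $1/N-g$.
The other tuples contribute equally to the marginals of $Y_1$ and $Y_2$, so the $\nu$-marginals of $Y_1$ and $Y_2$ are within distance $2g$ of each other.
The same holds for $Y_3$ and $Y_4$.
The first fact gives $\int D(y)\,d\nu\le5g/2$, and then the second gives $\int D(\bar y)\,d\nu\le5g$.
Thus $(1/N-g)/N\le15g/2$, and the claim follows.
\end{proof}

\noindent{\bf The clause system.}
We attach a Boolean variable to each pair of gates, and read $h_{ij\tau}$ as the literal stating that variable $(i,j)$ equals $\tau$.
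The first five tracks hold $Y_0,\ldots,Y_4$.
Build a polynomial-size circuit of fan-in two that recognizes the valid tuples.
Divide its non-input nodes into groups of $m$, adding dummy nodes if needed.
Give each group two new tracks, and represent the value of its $j$th node by the sum modulo $2$ of the two variables of level $j$.
The condition that a node is evaluated correctly involves at most six variables, and so it is a conjunction of at most $64$ clauses.
The condition that the output is $1$ is expressed similarly.
Let $\cC$ consist of all these clauses and all pairs.

If $x\in\Lambda$, draw a valid tuple as in Claim~\ref{cl:yes}.
Fill the first track of each group with independent uniform bits, and fill the second so that the nodes have the correct values.
Every track is then uniformly distributed, and the true literals form an admissible set.
Hence $\ell(\cC)=1/N$.

If $x\notin\Lambda$, write $\ell(\cC)=(1+\eta)/N$ and draw $O$ from an optimal distribution.
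The number of routes of a given track contained in $O$ is always at least $1$, and its expectation is at most $1+\eta$.
So, with probability at least $1-r\eta$, the set $O$ contains exactly one gate of every pair.
In that case it is a satisfying assignment, and its first five tracks form a valid tuple.
We obtain a measure on valid tuples of mass at least $1-r\eta$, each marginal of which has all entries at most $(1+\eta)/N$.
These marginals are within $\ell_1$-distance $(r+2)\eta$ of the uniform distribution.
By Claim~\ref{cl:no}, $\eta\ge1/(8(r+2)N^2)$, as required.
\qed

\section*{Appendix~C: Proof of Proposition~\ref{prop:markov}}

Suppose that there is an NE.
Let $\alpha$ be the probability of the move $o\to v$.
Describe a component of the mixture of player $2$ by the probabilities $(y_v,y_w)$ of $v\to w$ and $w\to z$, and a component for player $3$ by the probability $y_z$ of $z\to w$.
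Every component of positive weight is a best response.
Let $D$ be the total weight of the components with $y_z=1$.

\medskip
\noindent{\bf Case 1: $D=0$.}
Player $2$ obtains his best outcome $a_3$ almost surely by playing $(1,1)$, so the NE results in $a_3$ almost surely.
As this is the worst outcome of player $1$, the move $o\to v$ must also lead to $a_3$ almost surely.
Hence all components of player $2$ equal $(1,1)$.
Then player $3$ improves to $c$ by playing $y_z=1$, a contradiction.

\medskip
\noindent{\bf Case 2: $D>0$.}
Suppose that a component of player $2$ has $y_w=1$, and that $\alpha<1$ or $y_v>0$.
Decrease $y_w$ slightly.
Against $y_z=1$ this turns $c$ into $a_2$, with a positive gain that does not depend on the size of the change.
Against $y_z<1$ the payoff is continuous in $y_w$.
So a small enough change is profitable, and no such component exists.

Therefore, under $y_z=1$, almost every play that visits $z$ ends in $a_2$, whereas $y_z=0$ would give $a_3$.
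Since $y_z=1$ is a best response, $z$ is visited with probability zero.
So $\alpha=1$ and the outcome is $a_1$ or $a_2$.
It must be $a_1$, since player $2$ can enforce it.
We finish with the two deviations used in~\cite{BGMOV18} for the a priori evaluation.
Playing $(1,1)$ gives player $2$ the payoff $8(1-D)$, so $8(1-D)\le5$.
Playing $o\to z$ gives player $1$ at least $3D$, so $3D\le1$.
Thus $3/8\le D\le1/3$, a contradiction.
\qed

\end{document}
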